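\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Data Markets through Rescaling and Posted Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who knows the state of the world wants to sell this knowledge to competing buyers. \citet{RJP} found the revenue-optimal design under {\em ex post} incentive compatibility: a buyer learns the state if their virtual value is at least a weighted sum of their rivals' virtual values, and learns nothing otherwise. Their proof characterizes obedience, reduces double deviations to single ones, and then appeals to Myerson's theory of optimal auctions. We give a short proof from first principles that uses none of these results. The upper bound on revenue comes from one kind of deviation, in which a buyer rescales their quantile. The bound is attained by offering each buyer $n$ items at posted prices, which settles truthfulness, obedience and participation in a single inequality. The proof applies to any finite number of states and gives the payments explicitly.
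\end{abstract}

\section{Introduction}

A firm that buys a forecast cares about who else receives it, and it remains free to disregard the advice that it has paid for. Both features separate the sale of data from the sale of ordinary goods. \citet{BBS} model a data product as a statistical experiment, sold to one buyer who must then choose an action. \citet{BDHN} consider several buyers, each harmed when a rival chooses well, and solve the seller's problem under Bayesian incentive compatibility.

The {\em ex post} version of the problem asks that honest reporting and obedience remain optimal whatever the rivals' values turn out to be. \citet{RJP} conjectured its solution from the output of a neural network and then proved the conjecture. This optimality theorem, their Theorem~10, is the subject of the present paper.

Their proof has five steps:
(i) a case analysis of $2\times2$ experiments, which characterizes obedience;
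(ii) a proof that truthfulness and obedience together exclude {\em double deviations}, where a buyer both lies and disobeys;
(iii) the characterization of truthful mechanisms by monotonicity and the envelope formula for payments;
(iv) the conversion of that formula into expected virtual surplus; and
(v) pointwise maximization.
Steps (iii) and (iv) are imported from \citet{Myerson}. We know of no other proof of the theorem.

\subsection{Contributions}

We keep step (v) and replace steps (i)--(iv) by two lemmas, each resting on one chain of inequalities. The whole argument is in Sections~\ref{sec:prelim} and~\ref{sec:design} and Appendix~\ref{app:proofs}. It uses no characterization theorem from mechanism design.

The first lemma bounds revenue. Let a buyer whose quantile is $\lambda q$ report the quantile $q$, where $\lambda<1$, and let the remaining types opt out. This cannot raise expected utility. Rearranging this one inequality bounds the expected payment by a difference quotient, whose limit as $\lambda\uparrow1$ is the virtual value. Only the value distribution is differentiated. In particular, we never show that an arbitrary mechanism is monotone, that its utilities are absolutely continuous, or that its allocation determines its payments.

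The second lemma attains the bound. From the position of one buyer, the optimal design is a list of $n$ separately priced items: learning the state, and keeping it from each of the $n-1$ rivals. A truthful and obedient buyer receives the items that are worth their price. No lie, disobedience, or combination of the two can do better, and opting out amounts to buying nothing.

Neither lemma examines the matrix of an experiment, so the restriction to two states disappears. We also obtain formulas for the payments and for the optimal revenue.

\subsection{Related work}

The theorem is due to \citet{RJP}. From their proof we retain the pointwise maximization and the observation that a higher bid helps the bidder and hurts each rival. The model is that of \citet{BDHN}, whose Propositions~3.7, 3.5 and~3.6 are the Bayesian counterparts of steps (i), (ii) and (iii). Both papers note that an obedient buyer is at least as accurate as an uninformed one. This is the only consequence of obedience that we use.

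The inequality in our first lemma is due to \citet{Myerson}, as are threshold payments for virtual value rules. \citet{BR} interpret virtual values as marginal revenues, and \citet{AFHH} develop this view in quantile space. Charging a buyer for the exclusion of rivals appears in \citet{JMS}. \citet{ADHR} use virtual value thresholds to auction replicable data with externalities, in a model without obedience constraints.

Bounding revenue by averaging selected incentive constraints is also an established method; see the uniform deviations of \citet{BBM} and the dual flows of \citet{CDW}. The sufficiency of downward constraints goes back to \citet{Moore}, with recent extensions by \citet{Yoon} and \citet{BOT}. We have not seen the rescaling proof of Myerson's inequality elsewhere, although it is elementary enough that it may be folklore.

\section{Preliminaries}\label{sec:prelim}

There are $n$ buyers and a finite set $\Omega$ of states. The state $\omega$ has a common prior $\theta$. Let $\omega^*$ be a most likely state and let $p=\theta(\omega^*)$. Each buyer $i$ takes an action $a_i\in\Omega$ and has payoff
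\[
u_i(a,\omega,v_i)=v_i\Big(\ind\{a_i=\omega\}-\bar\alpha\sum_{j\ne i}\ind\{a_j=\omega\}\Big),
\qquad \bar\alpha=\frac{\alpha}{n-1},
\]
where $\alpha\ge0$. For $n=1$, put $\alpha=\bar\alpha=0$. The private values $v_1,\dots,v_n$ and the state are independent. The value $v_i$ has distribution function $F_i$, with a positive continuous density $f_i$ on an interval $\T_i\subseteq(0,\infty)$ that may be unbounded. Write $\T=\prod_i\T_i$.

\subsection{The Mechanism Design Problem}

A {\em mechanism} consists of measurable maps $\sigma:\Omega\times\T\to\triangle(\Omega^n)$ and $t:\T\to[0,\infty)^n$. Given bids $b$, the seller draws $a\sim\sigma(\omega,b)$, privately recommends $a_i$ to buyer $i$, and charges $t_i(b)$. The seller maximizes the revenue $\E[\sum_i t_i(v)]$.

\paragraph{Incentive Compatibility}
Suppose that the rivals of buyer $i$ bid their values $v_{-i}$ and follow their recommendations. Buyer $i$ may choose any bid $b_i\in\T_i$ and any map $\delta:\Omega\to\Omega$ from recommendations to actions, obtaining
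\begin{equation}\label{eq:utility}
\mathop{\E}_{\omega\sim\theta,\ a\sim\sigma(\omega,b_i,v_{-i})}
\big[u_i(\delta(a_i),a_{-i},\omega,v_i)\big]-t_i(b_i,v_{-i}).
\end{equation}
The mechanism is {\em ex post incentive compatible} (IC) if, for all $i$ and $v\in\T$, the choice $(b_i,\delta)=(v_i,\mathrm{id})$ maximizes~\eqref{eq:utility}.

\paragraph{Individual Rationality}
A buyer who opts out does best to play $\omega^*$, and the seller's harshest response is to reveal the state to every rival. As in \citet{RJP}, the outside option is therefore $v_i(p-\alpha)$. The mechanism is {\em ex post individually rational} (IR) if $(v_i,\mathrm{id})$ earns at least this amount for all $i$ and $v\in\T$.

We measure utility from the outside option. Define the {\em accuracy} $x_i$ and the {\em advantage} $y_i$ by
\begin{equation}\label{eq:advantage}
x_i(b)=\Pr_{\omega\sim\theta,\ a\sim\sigma(\omega,b)}[a_i=\omega],
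\qquad
y_i(b)=\big(x_i(b)-p\big)+\bar\alpha\sum_{j\ne i}\big(1-x_j(b)\big).
\end{equation}
If the bids are $b$ and everyone obeys, then buyer $i$'s utility minus the outside option is $v_iy_i(b)-t_i(b)$.

\subsection{Virtual Values}

We drop the buyer's index in this subsection. The {\em virtual value} is $\phi(s)=s-(1-F(s))/f(s)$. Every distribution is assumed to be {\em regular}, meaning that $\phi$ is nondecreasing, and to satisfy
\begin{equation}\label{eq:tail}
s\,(1-F(s))\to0\qquad\text{as }s\to\infty.
\end{equation}
Condition~\eqref{eq:tail} holds whenever the mean is finite. It is implicit in \citet{RJP}: without it, revenue and expected virtual surplus differ even for a posted price, and the theorem can fail.\footnote{Take $\alpha=0$, $p<1$ and $1-F(s)=(1+s^2)^{-1/2}$ on $(0,\infty)$. Then $\phi(s)=-1/s$ is increasing and negative, so the virtual value rule informs nobody and, by IR, earns nothing. Selling the state at price $1-p$ earns $(1-p)/\sqrt2$ per buyer.}

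For $q\in(0,1)$, let $V(q)=F^{-1}(1-q)$ be the value with {\em quantile} $q$, and let $R(q)=qV(q)$. The function $V$ is decreasing, and $V(q)$ has distribution $F$ when $q$ is uniform. Since $V'=-1/f(V)$,
\begin{equation}\label{eq:marginal}
R'(q)=\phi(V(q)).
\end{equation}
Thus $R$ is concave. Its limits $R(0+)=0$ and $R(1-)=\inf\T$ are finite and $R'$ changes sign at most once, so $\E|\phi(v)|<\infty$. Integrating~\eqref{eq:marginal} from $0$ to $1-F(\tau)$ gives, for $\tau$ in the closure of $\T$,
\begin{equation}\label{eq:price}
\E\big[\phi(v)\ind\{v>\tau\}\big]=\tau\Pr[v>\tau].
\end{equation}

\section{Optimal Data Market Design in the \emph{Ex Post} IC Setting}\label{sec:design}

This section gives the revenue bound, the mechanism that meets it, and the resulting theorem. The three proofs are in Appendix~\ref{app:proofs}.

\subsection{The Revenue Bound}

The first lemma concerns one buyer whose rivals' values are fixed, so we again omit the index.

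\begin{lemma}[Rescaling]\label{lem:rescale}
Let $y:\T\to\mathbb R$ and $t:\T\to[0,\infty)$ be measurable, with $y$ bounded, and put $U(s)=sy(s)-t(s)$. Suppose that $U(s)\ge0$ and $U(s)\ge sy(b)-t(b)$ for all $b\le s$ in $\T$. Then
\[
\E[t(v)]\le\E[\phi(v)y(v)].
\]
\end{lemma}

To see why, let the top $\lambda$ fraction of types imitate the whole population, and let the others leave. Conditional on participation, the distribution of bids is unchanged. The expected payment is therefore multiplied by exactly $\lambda$, whatever the payment rule is. The money saved, $(1-\lambda)\E[t]$, cannot exceed the value given up, which is $(1-\lambda)\E[\phi y]$ to first order.

\subsection{The Posted-Price Mechanism}

Let
\[
\psi_j(v_{-j})=\bar\alpha\sum_{k\ne j}\phi_k(v_k),
\qquad
z_j(v)=\ind\{\phi_j(v_j)\ge\psi_j(v_{-j})\}.
\]
The signaling scheme $\sigma^*$ recommends the true state to buyer $j$ if $z_j=1$, and recommends $\omega^*$ otherwise. Its accuracies are $x_j^*=p+(1-p)z_j$.

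We describe the outcome for buyer $i$ by $n$ {\em items}. Item $i$ is ``buyer $i$ is informed,'' and item $j\ne i$ is ``buyer $j$ is uninformed.'' Their indicators and weights are
\[
g_{ii}=z_i,\quad w_{ii}=1-p,
\qquad\qquad
g_{ij}=1-z_j,\quad w_{ij}=\bar\alpha(1-p)\quad(j\ne i).
\]
By~\eqref{eq:advantage}, the advantage under $\sigma^*$ is $y_i^*=\sum_jw_{ij}g_{ij}$. Each item is charged at its threshold bid:
\begin{equation}\label{eq:payments}
\tau_{ij}(v_{-i})=\inf\{s\in\T_i: g_{ij}(s,v_{-i})=1\},
\qquad
t_i^*(v)=\sum_{j:\,g_{ij}(v)=1}w_{ij}\,\tau_{ij}(v_{-i}),
\end{equation}
where $\inf\emptyset=\infty$. These payments are finite and nonnegative.

\begin{lemma}[Posted Prices]\label{lem:posted}
The mechanism $(\sigma^*,t^*)$ is ex post IC and IR, and $\E[t_i^*(v)]=\E[\phi_i(v_i)y_i^*(v)]$ for every buyer $i$.
\end{lemma}

\subsection{Optimality}

Together, the lemmas reduce the problem to one comparison for each buyer $j$, between $\phi_j$ and the rivals' combined claim $\psi_j$. Theorem~10 of \citet{RJP} is the optimality assertion below in the case $|\Omega|=2$.

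\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, give buyer $i$ the fully informative experiment when
\[
\phi_i(v_i)\ge\bar\alpha\sum_{j\ne i}\phi_j(v_j),
\]
and otherwise the uninformative experiment that always recommends $\omega^*$. With the payments~\eqref{eq:payments}, this mechanism is ex post IC and IR, and it maximizes revenue among all such mechanisms. Its revenue is
\begin{equation}\label{eq:opt}
(1-p)\sum_{j=1}^n\E\big[\max\{\phi_j(v_j),\psi_j(v_{-j})\}\big].
\end{equation}
Moreover, every optimal mechanism has $x_j=x_j^*$ almost everywhere on $\{\phi_j\ne\psi_j\}$.
\end{theorem}

\begin{example}
Take two buyers with values uniform on $(0,1]$, and let $p=\alpha=1/2$. Then $\phi_i=2v_i-1$. If $v_2=0.6$, the thresholds of buyer~1 are $\tau_{11}=0.55$ and $\tau_{12}=0.7$. Buyer~1 can thus learn the state for $0.275$, and can keep it from buyer~2 for a further $0.175$. Since the virtual values are uniform on $(-1,1]$, formula~\eqref{eq:opt} gives the revenue
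\[
\E\max\{\phi_1,\phi_2/2\}=\tfrac12\,\E|\phi_1-\phi_2/2|=\tfrac{13}{48}.
\]
This agrees with the optimum $0.271$ in Table~3 of \citet{RJP}.
\end{example}

\section{Conclusion}

The optimal {\em ex post} data market follows from one family of misreports and a list of posted prices. There is no need to describe all obedient experiments or all truthful mechanisms.

The argument has limits. It uses regularity to make each item a threshold function of the bid, and we have not treated ironing. It also relies on a common prior and a one-dimensional private type. When beliefs are private, buyers may rank experiments differently, and a single advantage $y_i$ no longer describes what is being sold.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rescale}}

\begin{proof}
Suppose first that $\E[v]<\infty$. Since $0\le t(s)\le sy(s)$, all the integrals below are finite. For $\lambda\in(0,1)$,
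\[
\int_0^1U(V(q))\,dq
\ \ge\ \int_0^\lambda U(V(q))\,dq
\ =\ \lambda\int_0^1U(V(\lambda q))\,dq
\ \ge\ \lambda\int_0^1\big[V(\lambda q)\,y(V(q))-t(V(q))\big]\,dq.
\]
The first inequality uses $U\ge0$. The second lets the value $V(\lambda q)$ bid $V(q)$. Substituting $U(s)=sy(s)-t(s)$ on the left and dividing by $1-\lambda$ gives
\[
\E[t(v)]\le\int_0^1\frac{V(q)-\lambda V(\lambda q)}{1-\lambda}\;y(V(q))\,dq.
\]
The fraction is the slope of the chord of $R$ over $[\lambda q,q]$, so it tends to $R'(q)=\phi(V(q))$ as $\lambda\uparrow1$. It is at least $R'(q)$ because $R$ is concave, and at most $V(q)$ because $V(\lambda q)\ge V(q)$. Both bounds are integrable, and dominated convergence proves the claim.

If the mean is infinite, run the same argument with the bounded function $V_\varepsilon(q)=V(\max\{q,\varepsilon\})$ in place of $V$. It is nonincreasing, and $qV_\varepsilon(q)$ is concave, with slope $V(\varepsilon)\ge\phi(V(\varepsilon))$ below $\varepsilon$ and slope $\phi(V(q))$ above. As $t\ge0$, we obtain
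\[
\int_\varepsilon^1t(V(q))\,dq\le R(\varepsilon)\,y(V(\varepsilon))+\int_\varepsilon^1\phi(V(q))\,y(V(q))\,dq.
\]
Now let $\varepsilon\downarrow0$ and use $R(0+)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:posted}}

\begin{proof}
Fix $i$ and $v_{-i}$, and hence the thresholds $\tau_{ij}$. By regularity, raising buyer $i$'s bid can only raise $z_i$ and lower $z_j$ for $j\ne i$. So $g_{ij}$ equals $1$ at bids above $\tau_{ij}$ and $0$ at bids below it.

At any bid $b_i$, no map $\delta$ improves on obedience. An informed buyer is already always right, and an uninformed buyer sees a constant signal and so is right with probability at most $p$. The rivals' actions do not depend on $\delta$. Hence the utility of $(b_i,\delta)$, minus the outside option, is at most
\[
v_i\,y_i^*(b_i,v_{-i})-t_i^*(b_i,v_{-i})
=\sum_{j:\,g_{ij}(b_i,v_{-i})=1}w_{ij}(v_i-\tau_{ij})
\ \le\ \sum_jw_{ij}\max\{v_i-\tau_{ij},0\}.
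\]
The right side is nonnegative and is attained by $(v_i,\mathrm{id})$. This proves IC and IR.

By~\eqref{eq:price}, the expected charge for item $j$, taken over $v_i$, is $w_{ij}\,\E[\phi_i(v_i)g_{ij}(v_i,v_{-i})]$; both quantities are zero if $\tau_{ij}=\infty$. Summing over $j$ and averaging over $v_{-i}$ gives $\E[t_i^*]=\E[\phi_iy_i^*]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take any {\em ex post} IC and IR mechanism. Buyer $j$ can bid truthfully and always play $\omega^*$, so IC gives $p\le x_j\le1$. For each $v_{-i}$, IR and IC with $\delta=\mathrm{id}$ show that $y_i(\cdot,v_{-i})$ and $t_i(\cdot,v_{-i})$ satisfy the hypotheses of Lemma~\ref{lem:rescale}. Average its conclusion over the independent values $v_{-i}$, sum over $i$, and substitute~\eqref{eq:advantage}:
\[
\E\sum_it_i
\ \le\ \E\sum_i\phi_iy_i
\ =\ \E\sum_j\big[(x_j-p)\,\phi_j+(1-x_j)\,\psi_j\big]
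\ \le\ (1-p)\,\E\sum_j\max\{\phi_j,\psi_j\}.
\]
The last step holds because $x_j-p$ and $1-x_j$ are nonnegative and sum to $1-p$. It is an equality exactly when, almost surely, $x_j=1$ on $\{\phi_j>\psi_j\}$ and $x_j=p$ on $\{\phi_j<\psi_j\}$ for every $j$. The scheme $\sigma^*$ has this property. By Lemma~\ref{lem:posted}, $(\sigma^*,t^*)$ is IC and IR and makes the first step an equality as well. It is therefore optimal, with revenue~\eqref{eq:opt}. Every other optimal mechanism must also make the last step an equality, which is the final assertion.
\end{proof}

\end{document}
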